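# Sharp limits on the frequency of regeneration in the estimation of integrals with respect to infinite measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regeneration estimator of an integral with respect to an infinite measure has standard error $\sigma(f)/\sqrt{N_n}$, where $\sigma^2(f)$ is the variance of a cycle sum and $N_n$ counts regenerations. We determine how large $N_n$ can be made without changing the canonical measure or raising the variances. For a Markov chain whose return time tail varies regularly with index $-\alpha$, $0\le\alpha<1$, no regenerative sequence reduces that tail asymptotically by a factor greater than $2^{1-\alpha}\Gamma(1+\alpha)$, and this constant is sharp. For the simple symmetric random walk the best factor is $2/\sqrt\pi$. It is attained by a non-Markov walk with exactly the same variances. The rate $n^{1/4}$ of Athreya and Roy cannot be improved by any sequence with counting canonical measure that meets their second moment condition on their class of integrands. Finally, in continuous time, for locally finite reversible chains with invariant measure bounded below, we build from the divisible sandpile one sampler that is optimal for every exponentially distributed run length.

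*Keywords:* Divisible sandpile; improper target; lower bound; Monte Carlo; null recurrence; regenerative sequence

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J10, 60K05

## 1. Introduction

Suppose that we want the value of $\lambda=\mu(f)=\int_S f\,\mathrm d\mu$, where $\mu$ is an infinite measure on $(S,\mathcal S)$. Athreya and Roy [1], [2] proposed simulating a *regenerative sequence* $X=\{X_n\}_{n\ge0}$. This is a sequence that finite random times $0=T_0<T_1<\cdots$ cut into independent and identically distributed cycles. Write
$$\tau=T_1,\qquad U(f)=\sum_{j=0}^{\tau-1}f(X_j),\qquad N_n=\#\{k\ge0:T_k\le n\}.$$
If $\mu$ is the *canonical measure* of $X$, that is, $\mu(A)=\mathbb EU(\mathbf 1_A)$, then $\hat\lambda_n=\sum_{j\le n}f(X_j)/N_n$ is consistent for $\lambda$.

Call $f$ *admissible* for $X$ if $\mathbb EU(|f|)^2<\infty$, and put $\sigma^2(f)=\operatorname{var}U(f)$. Suppose that
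$$\mathbb P(\tau>t)\sim t^{-\alpha}L(t)\quad\text{as }t\to\infty,\tag{1}$$
with $L$ slowly varying. For $0<\alpha<1$, it is proved in [2] that $\sqrt{N_n}(\hat\lambda_n-\lambda)/\sigma(f)$ is asymptotically standard normal whenever $f$ is admissible and $\sigma(f)>0$. The main application in [2] is the simple symmetric random walk (SSRW) on $\mathbb Z$. There $\mu$ is counting measure, the error has order $n^{-1/4}$, and $f$ is admissible if
$$\sum_{j\in\mathbb Z}|f(j)|\sqrt{|j|}<\infty.\tag{2}$$
For further limit theory of null recurrent chains see [5], and for the bootstrap see [6]. These results analyse a given sampler. Our question is how much could be gained by choosing another one.

When $\mu$ is finite, $N_n/n\to1/\mu(S)$ for every sampler, so only variances need to be compared, as in [12]. When $\mu$ is infinite, it no longer determines the growth of $N_n$. We therefore ask how far $N_n$ can be increased without increasing the variances.

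**Definition 1.** We say that $X$ has *Markovian cycles* if $(X_j)_{0\le j<\tau}$ is a killed Markov chain with a time-homogeneous sub-Markov kernel. A *competitor* of $X$ is any regenerative sequence $X'$, Markov or not, with the same canonical measure. Its quantities carry a prime. It is a *$K$-competitor* if
$$\mathbb EU'(f)^2\le K\,\mathbb EU(f)^2\quad\text{for all measurable }f\ge0.$$

Returns of a Markov chain to a recurrent state give Markovian cycles, and so does splitting with a one-step minorization. Since the means agree, a 1-competitor is one with $\sigma'(f)\le\sigma(f)$ for all $f\ge0$ admissible for $X$.

Theorem 1 gives a sharp bound on the gain of a competitor, on an arbitrary state space. Theorem 2 finds the exact gain over the SSRW. Theorem 3 constructs, in continuous time, an optimal competitor for a large class of reversible chains. All three keep the canonical measure fixed and measure cost by elapsed time. Example 2 and Remark 1 show what this leaves open to improvement.

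The closest earlier result known to us is the Martin capacity estimate of Benjamini, Pemantle and Peres [3, Theorem 2.2]; see also [7]. It determines the hitting probabilities of a Markov chain within a factor of 2 from the first two moments of its occupation times. Applied to independently marked steps, their argument bounds the gain of a $K$-competitor by $2K$. We do not claim that bound as new, and our test function in Theorem 1 is of the kind they use. For $\alpha>0$ that bound is not sharp, and it does not produce a sampler. To our knowledge the sharp constants and the optimal samplers below are new. The divisible sandpile is taken from Levine and Peres [10]. The orthogonality used with it is a discrete relative of Hadamard's variational formula; compare [9].

## 2. Main results

For real $n>0$ put $z=n/(n+1)$ and
$$M(n)=\sum_{k\ge0}\mathbb Ez^{T_k}=\frac1{1-\mathbb Ez^\tau}.$$
This is the expected number of regenerations in a run of independent geometric length with mean $n$. It has the same order as $\mathbb EN_n$. Under (1), if $\mathbb P(\tau>t)/\mathbb P(\tau'>t)$ has a finite positive limit, then $M'(n)/M(n)$ and $\mathbb EN'_n/\mathbb EN_n$ have the same limit (Lemma 1).

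**Theorem 1.** *Let $X$ have Markovian cycles, let $K\ge1$, and let $X'$ be a $K$-competitor.*

(i) *For every $n>0$,*
$$\frac1{M(n)}\le2K\,\mathbb E\Big[\frac{\tau'}{\tau'+K(2n+1)}\Big].\tag{3}$$
*In particular, $M'(K(2n+1))\le2KM(n)$.*

(ii) *If $X$ satisfies (1) with $0\le\alpha<1$, then*
$$\liminf_{t\to\infty}\frac{\mathbb P(\tau>t)}{\mathbb P(\tau'>t)}\le(2K)^{1-\alpha}\,\Gamma(1+\alpha).\tag{4}$$

(iii) *For every $K\ge1$ and $0\le\alpha<1$ there are a reversible chain satisfying (1) and a $K$-competitor for which the ratio in (4) converges to the right-hand side.*

It follows that a faster rate always costs some admissible integrands. No tail assumption is needed for this.

**Corollary 1.** *Let $X$ have Markovian cycles. If every function admissible for $X$ is admissible for a competitor $X'$, then $\mathbb EN'_n=O(\mathbb EN_n)$.*

For $K=1$ and $\alpha=\frac12$ the constant in (4) is $\sqrt{\pi/2}\approx1.253$. The SSRW leaves less room than this. Let $f_m=\mathbf 1_{[-m,m]}$, and let $Z$ be standard normal.

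**Theorem 2.** *Let $X$ be the SSRW started at 0 and regenerating at its returns to 0.*

(i) *If every $f$ satisfying (2) is admissible for a competitor $X'$, then $\mathbb EN_n'=O(\sqrt n)$.*

(ii) *Let $K>0$. If a competitor satisfies $\limsup_{m\to\infty}\sigma'^2(f_m)/\sigma^2(f_m)\le K$, then*
$$\limsup_{n\to\infty}\frac{M'(n)}{M(n)}\le2\sqrt{\frac K\pi},\qquad\liminf_{t\to\infty}\frac{\mathbb P(\tau>t)}{\mathbb P(\tau'>t)}\le2\sqrt{\frac K\pi}.\tag{5}$$
*For each $K>0$ there is such a competitor for which both ratios converge to this bound.*

(iii) *There is a competitor $X^\circ$ with steps $\pm1$, the same admissible functions as $X$, and $\sigma^\circ(f)=\sigma(f)$ for all of them, for which both ratios in (5) converge to $2/\sqrt\pi\approx1.128$. Moreover,*
$$\frac{N_n}{\sqrt n}\xrightarrow{\mathrm D}|Z|,\qquad\frac{N_n^\circ}{\sqrt n}\xrightarrow{\mathrm D}\frac2{\sqrt\pi}|Z|.$$

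For integrals over $\mathbb R^d$, the sampler of [2, Theorem 3] is $W_n=\kappa(X_n)+\xi_n$. Here $\kappa:\mathbb Z\to\mathbb Z^d$ is a bijection, and the $\xi_n$ are uniform on $[-\frac12,\frac12)^d$ and independent of each other and of $X$. Put $C_j=\kappa(j)+[-\frac12,\frac12)^d$.

**Corollary 2.** *Theorem 2(i) and (ii) hold for $W$, with (2) replaced by $\sum_j\|f\|_{L^2(C_j)}\sqrt{1+|j|}<\infty$ and $f_m$ by the indicator of $\bigcup_{|j|\le m}C_j$. The sequence $\kappa(X_n^\circ)+\xi_n$ has the same admissible functions and variances as $W$, and gains the factor $2/\sqrt\pi$.*

We next solve the problem for general reversible chains. The optimal occupation times need not be integers, so we now work in continuous time. A cycle is a finite string of states with positive real holding times, $U(f)$ is the time integral of $f$ over a cycle, and $M(n)=1/(1-\mathbb Ee^{-\tau/n})$. Competitors are defined as before.

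Take an irreducible, recurrent, reversible chain on a countably infinite set $S$, in which each state has finitely many neighbours. Fix a state $o$, normalize the invariant measure by $\mu(o)=1$, and assume that $\inf_x\mu(x)>0$. Let $Y$ follow this chain from $o$ and regenerate at each visit to $o$. Each visit to $o$ lasts one time unit, and the other visits last independent exponential times of mean 1.

Define finite sets $A_k$ and measures $\nu_k\le\mu$, starting from $A_0=\{o\}$ and $\nu_0=0$. For $x\notin A_k$, let $e_k(x)$ be the probability that a cycle leaves $A_k$ and that its first state outside $A_k$ is $x$. Set $e_k=0$ on $A_k$ and $p_k=\sum_xe_k(x)$. Let $d_k$ be the largest number with $\nu_k+d_ke_k\le\mu$, and put
$$\nu_{k+1}=\nu_k+d_ke_k,\qquad A_{k+1}=A_k\cup\{x:\nu_{k+1}(x)=\mu(x)\},\qquad b_k=2\sum_{j<k}d_j.$$
In words, mass is poured in at $o$ and moves with the chain until it reaches a state $x$ that holds less than $\mu(x)$. The $A_k$ are the successive clusters of this divisible sandpile.

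**Theorem 3.** *Let $Y$ be as above.*

(i) *There is a 1-competitor $Y^*$ with $\sigma^*(f)\le\sigma(f)$ for every $f$ admissible for $Y$, and*
$$\mathbb P(\tau^*-1>b)=\tfrac12p_k\quad\text{for }b_k\le b<b_{k+1},\ k\ge0.$$

(ii) *Every 1-competitor of $Y$ satisfies $M'(n)\le M^*(n)$ for all $n>0$.*

(iii) *If $Y$ satisfies (1) with $0<\alpha<1$, then*
$$\limsup_{n\to\infty}\frac{M^*(n)}{M(n)}\ge c_\alpha\equiv\frac{2(\alpha/2)^\alpha}{\Gamma(1+\alpha)}>1.$$

Thus none of the chains in (iii) is optimal. Since $c_{1/2}=2/\sqrt\pi$, Example 4 shows that the SSRW has the smallest possible gain among those with $\alpha=\frac12$.

Section 3 describes the extremal samplers, and Section 4 contains the proofs.

## 3. Examples

**Example 1** (*the walk $X^\circ$*). A cycle starts at 0 and chooses a side by a fair coin. We describe the positive side; the other is its mirror image. The walk steps to 1. On first reaching level $j\ge1$, it makes $2j-2$ round trips $j\to j-1\to j$. It then steps to $j+1$ with probability $(2j-1)/(2j+1)$, and otherwise walks straight back to 0.

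The height $H$ of the cycle satisfies $\mathbb P(H\ge j)=1/(2j-1)$. For $j\le H$, the edge between levels $j-1$ and $j$ is crossed $2j-1$ times in each direction. Hence
$$\tau^\circ=2H^2,\qquad\mathbb P(\tau^\circ>t)\sim(2t)^{-1/2}.\tag{6}$$
By Theorem 2(iii), replacing the SSRW by $X^\circ$ multiplies the asymptotic lengths of the intervals in [2] by $(\sqrt\pi/2)^{1/2}\approx0.941$, for every admissible integrand at once.

**Example 2** (*other values of $K$*). Given $K>0$, put $m_0=1$ and $m_j=\lceil2Kj\rceil$ for $j\ge1$. Draw $H\ge0$ with $\mathbb P(H\ge j)=1/m_j$, and spend $m_{|j|}$ steps at each $j\in[-H,H]$. The canonical measure is counting measure, and the numbers of visits to $i$ and $j$ have covariance $m_{|i|\wedge|j|}-1$. The cycle length is asymptotic to $2KH^2$ for large $H$. Therefore
$$\sigma'^2(f_m)\sim\tfrac83Km^3,\qquad\mathbb P(\tau'>t)\sim(2Kt)^{-1/2}.\tag{7}$$
Also $\sigma'^2(f)\le2K(\sum_j|f(j)|\sqrt{|j|})^2$. So $\sigma'^2(f)\lim_t\sqrt t\,\mathbb P(\tau'>t)$ tends to 0 with $K$. The constant in front of $n^{-1/4}$ can thus be made arbitrarily small, by accepting fewer regenerations along the frontier (5). It is the exponent that cannot be improved.

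**Example 3** (*the extremal chain for Theorem 1*). Let $J$ be a positive integer variable with $q_m=\mathbb P(J=m)>0$ for all $m$, and with $\mathbb P(J>t)$ regularly varying of index $-\alpha$. From 0 the chain jumps to a copy of $J$. From $m\ge1$ it returns to 0 with probability $1/m$ and otherwise stays at $m$. It is reversible, with $\mu(0)=1$ and $\mu(m)=mq_m$.

For $K\ge1$ put $r_m=\lfloor K(2m-1)\rfloor\ge m$. A cycle of the competitor visits 0 and then, with probability $mq_m/r_m$, spends exactly $r_m$ steps at $m$. With the remaining probability it ends after the visit to 0.

**Example 4** (*the sandpile on $\mathbb Z$*). For the SSRW in Theorem 3, we have $A_k=[-k,k]$, $p_k=1/(k+1)$, $d_k=2(k+1)$ and $b_k=2k(k+1)$. Hence $\mathbb P(\tau^*>t)\sim(2t)^{-1/2}$, as in (6), and $M^*(n)/M(n)\to2/\sqrt\pi$.

**Remark 1.** The bounds depend on keeping the canonical measure. Suppose that a cycle visits each $j\in[-H,H]$ once, where $\mathbb P(H\ge j)=1/j$, and that $f(j)$ is replaced by $(|j|\vee1)f(j)$. This is the randomized truncation of [11] and [13]. By Minkowski's inequality the new integrand is admissible under (2), and $M(n)\sim n/(2\log n)$. Its canonical measure has masses $1/(|j|\vee1)$, so it is not a competitor of the SSRW.

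## 4. Proofs of results

We use two lemmas. The first collects standard facts.

**Lemma 1.** (a) *In discrete time, $e^{-1}\mathbb EN_n\le M(n)\le2\mathbb EN_n$ for integers $n\ge1$.*

(b) *Let $F$ be a tail function that is regularly varying of index $-\alpha$, $0\le\alpha<1$. Let $\rho\ge0$ be measurable, bounded, and $O(s^{-2})$ at infinity. Then*
$$\int_0^\infty\rho(s)\Big|\frac{F(ts)}{F(t)}-s^{-\alpha}\Big|\,\mathrm ds\to0\quad\text{as }t\to\infty.$$

(c) *For $0\le\alpha<1$, (1) is equivalent to $1/M(n)\sim\Gamma(1-\alpha)n^{-\alpha}L(n)$. It implies that $\mathbb EN_n\sim M(n)/\Gamma(1+\alpha)$.*

*Proof.* For (a), note that $e^{-1}\le z^n\le\frac12$. The first inequality gives the lower bound. Each interval $[mn,(m+1)n)$ contains at most $\mathbb EN_n$ regenerations on average, so $M(n)\le\mathbb EN_n\sum_{m\ge0}z^{mn}\le2\mathbb EN_n$.

For (b), fix a large $t_0$. On $s\ge t_0/t$, Potter's bounds [4, Theorem 1.5.6] allow dominated convergence. The rest of the integral is $O(1/(tF(t)))+o(1)$, which tends to 0.

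Part (c) is Karamata's Tauberian theorem [4, Theorem 1.7.1 and Corollary 8.1.7]. ∎

**Lemma 2.** *Let $\psi_b(t)=\int_0^{t\wedge b}(b-s)\,\mathrm ds$. If $0\le V\le\zeta$ and $\mathbb EV^2<\infty$, then for $b,\theta>0$,*
$$\mathbb E\psi_b(\zeta)\ge b\,\mathbb EV-\tfrac12\mathbb EV^2,\qquad1-\mathbb Ee^{-\theta\zeta}=\theta^3\int_0^\infty e^{-\theta b}\,\mathbb E\psi_b(\zeta)\,\mathrm db.$$

*Proof.* We have $\psi_b(t)=\max_{0\le v\le t}(bv-\frac12v^2)=\frac12\{b^2-(b-t)_+^2\}$. The first expression gives the inequality, and integrating the second gives the identity. ∎

*Proof of Theorem 1.* (i) Let $u(x)=\mathbb E_xz^\tau$, where the killed chain starts at $x$ and has lifetime $\tau$. Let $\mathcal F_j$ be the history of the first cycle up to time $j$, including whether $\tau>j$. On $\{\tau>j\}$,
$$u(X_j)=\mathbb E[z^{\tau-j}\mid\mathcal F_j],\qquad\sum_{k=j}^{\tau-1}z^{\tau-k}=n(1-z^{\tau-j}).$$
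Consequently, on this event,
$$\mathbb E\Big[\sum_{k=j}^{\tau-1}u(X_k)\Bigm|\mathcal F_j\Big]=n\{1-u(X_j)\}.$$
The case $j=0$ gives $\mu(u)=n/M(n)\in(0,\infty)$. Since
$$U(u)^2=2\sum_{j<\tau}u(X_j)\sum_{k=j}^{\tau-1}u(X_k)-U(u^2),$$
we also obtain
$$\mathbb EU(u)^2+(2n+1)\mu(u^2)=2n\,\mu(u).\tag{8}$$

Now let $V=U'(u)$. Then $\mathbb EV=\mu(u)$ and $\mathbb EV^2\le K\,\mathbb EU(u)^2$. The Cauchy–Schwarz inequality within a cycle gives $V^2\le\tau'U'(u^2)$, so $\mathbb E[V^2/\tau']\le\mu(u^2)$. Put $B=1/K+(2n+1)/\tau'$. By (8), $\mathbb E[BV^2]\le2n\mu(u)$. A second use of the Cauchy–Schwarz inequality gives
$$\mu(u)^2\le\mathbb E[BV^2]\,\mathbb E[1/B]\le2n\,\mu(u)\,\mathbb E[1/B].$$
Dividing by $n\mu(u)$ yields (3).

For $a>0$ and integers $t\ge1$, Bernoulli's inequality gives $t/(t+a)\le1-(a/(a+1))^t$. With $a=K(2n+1)$, the expectation in (3) is therefore at most $1/M'(a)$. This proves the last assertion of (i).

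(ii) Put $F(t)=\mathbb P(\tau>t)$. Suppose that $c>0$ and $\mathbb P(\tau'>t)\le F(t)/c$ for all large $t$. Since $\int_0^\infty s^{-\alpha}(1+s)^{-2}\,\mathrm ds=\Gamma(1-\alpha)\Gamma(1+\alpha)$, Lemma 1(b) gives, as $a\to\infty$,
$$\mathbb E\frac{\tau'}{\tau'+a}=\int_0^\infty\frac{\mathbb P(\tau'>as)}{(1+s)^2}\,\mathrm ds\le\frac{1+o(1)}c\,\Gamma(1-\alpha)\Gamma(1+\alpha)F(a).$$
Here bounded values of $as$ contribute only $O(1/a)=o(F(a))$. Take $a=K(2n+1)$, so that $F(a)\sim(2K)^{-\alpha}F(n)$. The left-hand side of (3) is asymptotic to $\Gamma(1-\alpha)F(n)$. Hence $c\le(2K)^{1-\alpha}\Gamma(1+\alpha)$, which proves (4).

(iii) The two sequences in Example 3 have the same canonical measure. For $f\ge0$,
$$\mathbb EU(f)^2=f(0)^2+2f(0)\sum_{m\ge1}mq_mf(m)+\sum_{m\ge1}mq_m(2m-1)f(m)^2.$$
The formula for $\mathbb EU'(f)^2$ has $r_m$ in place of $2m-1$, so $X'$ is a $K$-competitor. As $r_m\sim2Km$,
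$$\mathbb P(\tau'>t)\sim\frac1{2K}\,\mathbb P\Big(J>\frac t{2K}\Big)\sim(2K)^{\alpha-1}\,\mathbb P(J>t).$$
For the chain, the generating function of the geometric law and Lemma 1(b) give
$$1-\mathbb Ez^{\tau-1}=\mathbb E\frac J{J+n}\sim\Gamma(1-\alpha)\Gamma(1+\alpha)\,\mathbb P(J>n).$$
This differs from $1/M(n)$ by at most $1/n$. By Lemma 1(c), $\mathbb P(\tau>t)\sim\Gamma(1+\alpha)\mathbb P(J>t)$. The ratio of the two tails has the stated limit. ∎

*Proof of Corollary 1.* By Theorem 1(i), the monotonicity of $M'$ and Lemma 1(a), it is enough to show that $X'$ is a $K$-competitor for some $K$.

Suppose that it is not. If $f\ge0$ and $\mathbb EU(f)^2=0$, then $\mu(f)=0$ and $U'(f)=0$ almost surely. After rescaling we can therefore find $g_k\ge0$ with $\|U(g_k)\|_2=2^{-k}$ and $\|U'(g_k)\|_2\ge2^k$. The sum $\sum_kg_k$ is finite outside a $\mu$-null set, which neither sequence visits. It is admissible for $X$ by Minkowski's inequality, but not for $X'$. This is a contradiction. ∎

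*Proof of Theorem 2.* We start with (iii). Consider an excursion from 0 with steps $\pm1$. Let $\ell(j)$ count its visits to $j$, and for $j\ge1$ let $D_j$ count its steps from $j-1$ to $j$. Then $\ell(0)=1$ and $\ell(j)=D_j+D_{j+1}$ for $j\ge1$.

For the SSRW, $D_1$ is Bernoulli with mean $\frac12$, and $(D_j)$ is a branching process whose geometric offspring law has mean 1 and variance 2; see [8]. Thus
$$\mathbb ED_j=\tfrac12,\qquad\mathbb ED_iD_j=i-\tfrac12\quad(1\le i\le j).\tag{9}$$
For $X^\circ$, we have $D_j=2j-1$ if the side is positive and $H\ge j$, and $D_j=0$ otherwise. These events decrease in $j$ and have probability $1/(2(2j-1))$. So (9) holds for $X^\circ$ as well.

In both sequences the two sides are symmetric and a cycle visits only one of them. Hence both have $\mathbb E\ell(j)=1$ for all $j$, and they have the same matrix $\mathbb E\ell(i)\ell(j)$. It follows that their admissible functions and their variances coincide.

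For the SSRW, $\mathbb P(\tau>t)\sim\sqrt{2/(\pi t)}$. By (6) and Lemma 1(c), both ratios in (5) tend to $2/\sqrt\pi$. By [2, Theorem 1(ii)], for either sequence $\mathbb P(\tau>n)N_n$ converges in law to $\tilde V^{-1/2}$, where $\mathbb Ee^{-s\tilde V}=e^{-\sqrt{\pi s}}$. This limit has the law of $\sqrt{2/\pi}\,|Z|$, which gives the two stated limits. (The limit of $N_n/\sqrt n$ is printed in [2] as $\sqrt{\pi/2}\,|Z|$ and should read $|Z|$.)

(ii) By (9), $\mathbb E\ell(i)\ell(j)=4(i\wedge j)-\mathbf 1_{\{i=j\}}$ for $i,j\ge1$. Therefore $\sigma^2(f_m)\sim\frac83m^3$. The variable $V=U'(f_m)$ then satisfies
$$0\le V\le\tau',\qquad\mathbb EV=2m+1,\qquad\mathbb EV^2\le\big(\tfrac83K+o(1)\big)m^3.$$
Apply Lemma 2 with $m=\lfloor\sqrt{b/(2K)}\rfloor$. As $b\to\infty$,
$$\mathbb E\psi_b(\tau')\ge\big(\tfrac43+o(1)\big)\frac{b^{3/2}}{\sqrt{2K}}.$$
Since $\frac43\Gamma(\frac52)=\sqrt\pi$, the identity in Lemma 2 gives
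$$1-\mathbb Ee^{-\theta\tau'}\ge(1+o(1))\sqrt{\frac{\pi\theta}{2K}}\quad\text{as }\theta\downarrow0.$$
For the SSRW, $1-\mathbb Ee^{-\theta\tau}=\sqrt{1-e^{-2\theta}}\sim\sqrt{2\theta}$. This proves the first bound in (5).

If $\mathbb P(\tau>t)\ge c\,\mathbb P(\tau'>t)$ for all large $t$, then Lemma 1(b) with $\rho(s)=e^{-s}$ gives $\liminf M'(n)/M(n)\ge c$. So the second bound follows from the first. By (7), Example 2 attains both.

(i) We claim that $\|\ell'(j)\|_2\le c\sqrt{1+|j|}$ for some $c$ and all $j$. Otherwise choose $j_k$ with $\|\ell'(j_k)\|_2\ge4^k\sqrt{1+|j_k|}$. The function $\sum_k2^{-k}(1+|j_k|)^{-1/2}\mathbf 1_{\{j_k\}}$ then satisfies (2) but is not admissible for $X'$, a contradiction. The claim and Minkowski's inequality give $\sigma'^2(f_m)=O(m^3)$. Now use (ii) and Lemma 1(a). ∎

*Proof of Corollary 2.* Given a competitor of $W$, record only the index $j$ of the cube $C_j$ that it occupies. This gives a competitor of the SSRW with the same regeneration times. Applying Theorem 2 to functions that are constant on cubes proves the bounds.

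Conversely, add the uniform variables $\xi_n$ to the image under $\kappa$ of any sequence with counting canonical measure. Let $\bar f(j)$ and $v(j)$ be the mean and variance of $f$ on $C_j$. Conditioning on the integer path shows that the cycle sum has second moment $\mathbb EU(\bar f)^2+\sum_jv(j)$. This holds for admissible $f$, and in $[0,\infty]$ for $f\ge0$. The remaining assertions follow from Theorem 2(iii) and Example 2. ∎

*Proof of Theorem 3.* We first check that the clusters exhaust $S$. Each $e_k$ is nonzero and finitely supported. So $0<d_k<\infty$, and $A_{k+1}$ is finite and strictly larger than $A_k$. As $\nu_k=\mu$ on $A_k\setminus\{o\}$,
$$k\inf_x\mu(x)\le\nu_k(S)=\sum_{j<k}d_jp_j\le\tfrac12b_k.$$
Thus $b_k\to\infty$. If $A=\bigcup_kA_k$ were not $S$, some $x\notin A$ would end a path of positive probability that starts at $o$, does not return there, and otherwise lies in $A$. Then $e_k(x)$ would be bounded away from zero for large $k$, and $\nu_k(x)\to\infty$. This is impossible, so $A_k\uparrow S$.

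For $x,y\ne o$, let $G(x,y)$ be the expected number of visits to $y$ before $o$ is hit, starting from $x$. By reversibility, $g(x,y)=G(x,y)/\mu(y)$ is symmetric. Put
$$[\phi,\chi]=\sum_{x,y\ne o}\phi(x)g(x,y)\chi(y).$$
If $f(o)=0$ and $f$ is nonnegative or admissible, the Markov property gives
$$\mathbb EU(f)^2=2[f\mu,f\mu].\tag{10}$$
In particular, the form is positive semidefinite.

Let $h_k(y)=\sum_xe_k(x)g(x,y)$. Then $\mu(y)h_k(y)$ is the expected number of visits that a cycle makes to $y$ from its first exit from $A_k$ onwards. Hence $h_k=1$ outside $A_k$, and $h_k\downarrow0$ pointwise. Also $p_k\downarrow0$. For $j\ge k$ the measure $e_j$ is carried by the complement of $A_k$, so
$$[e_j,e_k]=p_{j\vee k}.\tag{11}$$
Put $\epsilon_k=e_{k-1}-e_k$ and $w_k=\frac12(p_{k-1}-p_k)$ for $k\ge1$. By (11), the $\epsilon_k$ are orthogonal and $[\epsilon_k,\epsilon_k]=2w_k$. If $w_k=0$, then $h_{k-1}=h_k$ by the Cauchy–Schwarz inequality. We omit such $k$ below.

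(i) A cycle of $Y^*$ first spends one time unit at $o$. With probability $w_k$ it is of type $k$, and then spends time
$$\frac{\mu(x)\{h_{k-1}(x)-h_k(x)\}}{w_k}$$
at each $x\in A_k\setminus\{o\}$, skipping states where this is zero. With the remaining probability $1-p_0/2$ it ends after the stay at $o$. Since $h_0=1$ off $o$ and $h_k\downarrow0$, the canonical measure is $\mu$.

The difference $h_{k-1}-h_k$ vanishes outside $A_k$, while $\mu=\nu_k=\sum_{j<k}d_je_j$ on $A_k\setminus\{o\}$. By (11), the time that a cycle of type $k$ spends away from $o$ is
$$\frac{[\nu_k,\epsilon_k]}{w_k}=2\sum_{j<k}d_j=b_k.$$
This gives the stated law of $\tau^*$.

For finitely supported $f$ with $f(o)=0$, Bessel's inequality and (10) give
$$\mathbb EU^*(f)^2=2\sum_k\frac{[f\mu,\epsilon_k]^2}{[\epsilon_k,\epsilon_k]}\le2[f\mu,f\mu]=\mathbb EU(f)^2.$$
This extends to $f\ge0$ by monotone convergence, and then to admissible $f$ by dominated convergence. A nonzero value of $f(o)$ adds the same constant to two cycle sums with equal means. This proves (i).

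(ii) Write $\zeta=\tau-1$, and similarly $\zeta'$ and $\zeta^*$. Put $F^*(s)=\mathbb P(\zeta^*>s)$, and let $e(s,x)=e_k(x)$ for $b_k\le s<b_{k+1}$. For $x\ne o$ we have $\frac12\int_0^\infty e(s,x)\,\mathrm ds=\mu(x)$.

Given an integrable function $a:[0,\infty)\to[0,1]$, define $f_a(o)=0$ and
$$f_a(x)=\frac1{2\mu(x)}\int_0^\infty a(s)e(s,x)\,\mathrm ds\quad(x\ne o),\qquad I(s)=\int_0^sa(t)\,\mathrm dt.$$
Each $f_a(x)$ with $x\ne o$ is an average of values of $a$, so $0\le f_a\le1$. Jensen's inequality and (11) give
$$\mu(f_a)=\int_0^\infty aF^*,\qquad\mu(f_a^2)\le\int_0^\infty a^2F^*,\qquad[f_a\mu,f_a\mu]=\int_0^\infty aIF^*.\tag{12}$$

Let $Y'$ be a 1-competitor. The variable $U'(\mathbf 1_{\{o\}})$ has mean 1 and second moment at most 1, so it equals 1 almost surely. Thus $0\le U'(f_a)\le\zeta'$. Take $a=\mathbf 1_{[0,b]}$. By Lemma 2, (10) and (12),
$$\mathbb E\psi_b(\zeta')\ge b\mu(f_a)-[f_a\mu,f_a\mu]=\int_0^b(b-s)F^*(s)\,\mathrm ds=\mathbb E\psi_b(\zeta^*).$$
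This holds for every $b>0$. The identity in Lemma 2 now gives $\mathbb Ee^{-\theta\tau'}\le\mathbb Ee^{-\theta\tau^*}$ for all $\theta>0$, which is (ii).

(iii) Let $\Phi(\theta)=1-\mathbb Ee^{-\theta\zeta}$, and define $\Phi^*$ likewise. Both $\zeta$ and $\zeta^*$ have infinite mean, so $M^*(n)/M(n)\sim\Phi(1/n)/\Phi^*(1/n)$.

For $x\ne o$, let $u(x)$ be the Laplace transform at $\theta$ of the hitting time of $o$ from $x$, and set $u(o)=0$. The identity $1-e^{-\theta T}=\theta\int_0^Te^{-\theta(T-t)}\,\mathrm dt$ and the Markov property give $\Phi(\theta)=\theta\mu(u)$, and $u+\theta Gu=1$ off $o$. In particular, $[u\mu,u\mu]<\infty$. For $f=f_a$ it follows that
$$0\le\mu((f-u)^2)+\theta[(f-u)\mu,(f-u)\mu]=\mu(f^2)+\theta[f\mu,f\mu]-2\mu(f)+\mu(u).$$
Use this with $a(\theta\,\cdot)$ in place of $a$. By (12),
$$\Phi(\theta)\ge\int_0^\infty\rho(s)F^*(s/\theta)\,\mathrm ds,\qquad\rho=a(2-a-I).\tag{13}$$

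We choose
$$a(s)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}\exp\Big(-t-\frac{\alpha s}{2t}\Big)\mathrm dt,\qquad\text{and put}\quad\Lambda(s)=\int_s^\infty t^{-\alpha}a(t)\,\mathrm dt.$$
Then $a(0)=1$, and $a$ and $a'$ decay faster than any power. For $s>0$, the $t$-derivative of the integrand defining $a$ integrates to zero. This gives $sa''+(1-\alpha)a'=\alpha a/2$, and hence $s^{1-\alpha}a'=-\alpha\Lambda/2$. Therefore $2a+I+s^\alpha\Lambda$ has derivative zero, and it equals its value 2 at $s=0$. Consequently
$$\rho=a(a+s^\alpha\Lambda),\qquad0\le\rho\le2a,\qquad2\rho=a(2-I+s^\alpha\Lambda).$$
By Fubini's theorem, $\int s^{-\alpha}aI=\int a\Lambda$. So
$$\int_0^\infty\rho(s)s^{-\alpha}\,\mathrm ds=\int_0^\infty a(s)s^{-\alpha}\,\mathrm ds=\Gamma(1-\alpha)\frac{(2/\alpha)^{1-\alpha}}{\Gamma(\alpha)}=\Gamma(1-\alpha)\,c_\alpha.\tag{14}$$

Let $F(t)=\mathbb P(\zeta>t)$ and $R=F^*/F$. By (ii) applied to $Y$ itself,
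$$(1-e^{-1})F^*(t)\le\Phi^*(1/t)\le\Phi(1/t)\sim\Gamma(1-\alpha)F(t).$$
Hence $R$ is bounded. Lemma 1(b) and (13) now give, as $t\to\infty$,
$$\int_0^\infty\rho(s)s^{-\alpha}R(ts)\,\mathrm ds\le\Gamma(1-\alpha)+o(1),\tag{15}$$
$$\frac{\Phi^*(1/t)}{\Phi(1/t)}=\frac1{\Gamma(1-\alpha)}\int_0^\infty e^{-s}s^{-\alpha}R(ts)\,\mathrm ds+o(1).\tag{16}$$

Put $\bar R(T)=(\log T)^{-1}\int_1^TR(t)\,\mathrm dt/t$. For fixed $s$, replacing $R(t)$ by $R(ts)$ changes this average by an amount that tends to 0 as $T\to\infty$ and is bounded uniformly in $s$. Average (15) in the same way. By (14) and dominated convergence, $\limsup_T\bar R(T)\le1/c_\alpha$. The average of (16) is $\bar R(T)+o(1)$. Therefore $\liminf_t\Phi^*(1/t)/\Phi(1/t)\le1/c_\alpha$, which is the required bound.

Finally, $c_1=1$. The standard inequality $(\log\Gamma)'(1+\alpha)>\log(\alpha+\frac12)$ gives
$$\frac{\mathrm d}{\mathrm d\alpha}\log c_\alpha<\log\frac{e\alpha}{2\alpha+1}<0\quad\text{for }0<\alpha\le1.$$
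Hence $c_\alpha>1$ for $0<\alpha<1$. ∎
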